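# Narrowing Down the Steiner Points of a Rectilinear Steiner Minimal Tree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grid graph on $n$ points in the plane offers at most $n^2$ candidates for the Steiner points of a rectilinear Steiner minimal tree. We show that, unless P = NP, no polynomial-time algorithm can improve this worst-case bound by more than a constant factor. If a tree within a factor $1+\varepsilon$ of the minimum will do, we compute a list of $n/\sqrt{\varepsilon}$ candidates, up to polylogarithmic factors, in time polynomial in the input size and $1/\varepsilon$. Unless NP = RP, this size is optimal up to those factors when $\varepsilon=n^{-\gamma}$, for every fixed $0<\gamma\le2$.

## 1 Introduction

The rectilinear Steiner problem asks for a shortest tree of horizontal and vertical wires joining $n$ given points, called *terminals*. It is a basic step in circuit layout. In 1966 Hanan [5] showed that some solution, a *rectilinear Steiner minimal tree* (RSMT), lies in the grid graph formed by the horizontal and vertical lines through the terminals. Garey and Johnson [4] later proved the problem NP-complete.

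The grid graph is the search space of many exact methods. They include the $n^{O(\sqrt n)}$ algorithm of Thomborson, Deneen and Shute [12] for random points, and the worst-case algorithm of Fomin et al. [3]. The first improvement proposed in [12] is to shrink the grid graph before searching it. We ask how far this can go. How short a list of possible Steiner points can be produced in polynomial time, and how much shorter can it be if we accept a slightly longer tree?

The literature contains two kinds of partial answer. Reduction tests [14,15,16] discard most of the grid on typical inputs, but as far as we know none has a subquadratic worst-case guarantee. For $(1+\varepsilon)$-approximation, the banyans of Rao and Smith [10] and the constructions of Bartal and Gottlieb [1] give $n\varepsilon^{-O(1)}$ candidates, without aiming at the best exponent. We know of no superlinear lower bound in either setting. Any such bound must be conditional, since the at most $n-2$ Steiner points of an RSMT form a perfect list.

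We settle the exact question up to a constant factor, assuming P ≠ NP. We settle the approximate one up to polylogarithmic factors for $\varepsilon=n^{-\gamma}$, assuming NP ≠ RP. Both answers come from the same object, a long straight trunk with terminals alternately above and below it. Moving such a trunk slightly costs only at its ends, and our algorithm uses this to move trunks onto rows that are easy to guess. On the other hand, one trunk can carry $\Omega(n)$ Steiner points, and we can make it hard to rule out even one of $\Omega(n)$ possible rows for it.

We borrow three ideas. Our chains of terminals meeting at junctions descend from Garey and Johnson's reduction [4]. Singling out the least satisfying assignment by weights is due to Krentel [8]. The principle that excluding one of polynomially many values can be as hard as finding the right one is Sivakumar's [11]; we give a short hashing proof of the version we need.

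## 2 Formal Description of the Problem

Let $P$ be a set of $n$ terminals with rational coordinates, and let $\|\cdot\|$ be the $L_1$ norm. A *Steiner tree* for $P$ is a tree whose vertices are points of the plane and include $P$. Its length is the sum of the $L_1$ lengths of its edges, and $\mathrm{smt}(P)$ is the least possible length. We write $\mathrm{hp}(Q)$ for the half-perimeter of the bounding box of $Q$, so $\mathrm{smt}(Q)\ge\mathrm{hp}(Q)$.

A finite set $S$ is an *$\varepsilon$-candidate set* if some Steiner tree with all its vertices in $P\cup S$ has length at most $(1+\varepsilon)\,\mathrm{smt}(P)$. Candidates need not lie on the grid graph, and the bends of wires need not be listed. If a subgraph of the grid graph contains an RSMT, its vertices form a $0$-candidate set.

**Theorem 1** *There is a constant $c_0>0$ such that, unless P = NP, no polynomial-time algorithm outputs a $0$-candidate set of size at most $c_0n^2$ for every set of $n$ terminals and all large $n$.*

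**Theorem 2** *For $0<\varepsilon\le1$, an $\varepsilon$-candidate set of size $O\big(n\varepsilon^{-1/2}\log^{O(1)}(2n/\varepsilon)\big)$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Theorem 3** *There is a constant $c_1>0$ with the following property. Fix $0<\gamma\le2$ and put $\varepsilon=n^{-\gamma}$. Unless NP = RP, no polynomial-time algorithm outputs an $\varepsilon$-candidate set of size at most $c_1n/\sqrt\varepsilon$ for every set of $n$ terminals and all large $n$. This holds even for polynomially bounded integer coordinates.*

Theorem 3 needs some restriction on $\varepsilon$. For $\varepsilon\ge1/\log n$, the approximation scheme of [7] finds a suitable tree in polynomial time.

When an RSMT is drawn with horizontal and vertical segments, its *nodes* are its terminals, branch points and corners. Its *edges* then mean the segments between consecutive nodes. Cutting the drawing at the terminals divides it into *components*.

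**Lemma 1** [6,17] *Among the RSMTs with the most components, there is one in which every component has the following form, up to rotation and reflection.*

- *A horizontal trunk runs rightward from a terminal $r$ to a point $c$, and a vertical segment, possibly of length zero, runs up from $c$ to a terminal $t$.*
- *Vertical legs join terminals $p_1,\dots,p_m$ to interior points $v_1,\dots,v_m$ of the trunk, in left-to-right order. The legs alternate sides, and $p_m$ is below. The $v_i$ are distinct, except in a cross with four terminals.*
- *If $m\ge1$, there may be one more terminal $q$, joined from the right by a horizontal leg to an interior point $u$ of $ct$.*

Put $v_{m+1}=c$ and $p_{m+1}=t$, and let $\ell_i=\|p_i-v_i\|$.

**Lemma 2** *Let $T$ be an RSMT as in Lemma 1.*

*(a) If the path between two points $a,b$ of $T$ contains a part $e$ of a single edge, then $|e|\le\|a-b\|$.*

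*(b) If a terminal lies at distance $d$ directly above or below a point of a horizontal edge, that point is within $d$ of an end of the edge. The same holds with the axes exchanged.*

*(c) In each component, $\|v_{i-1}-v_{i+1}\|\ge\min(\ell_{i-1},\ell_{i+1})$ for $2\le i\le m$.*

**Proof.** For (a), delete $e$ and join $a$ to $b$. For (b), apply (a) to the terminal and the point. For (c), apply (a) to the two points at distance $\min(\ell_{i-1},\ell_{i+1})$ from the trunk on $v_{i-1}p_{i-1}$ and $v_{i+1}p_{i+1}$. □

## 3 Description of the New Algorithm

We prove Theorem 2. It is enough to achieve error $O(\varepsilon)$.

First round the terminals to a square lattice of pitch $\varepsilon\,\mathrm{hp}(P)/n$, and put the rounded points in $S$. This costs $O(\varepsilon)\,\mathrm{smt}(P)$. After scaling, we may assume that the terminals have integer coordinates and that $\Delta=\mathrm{hp}(P)=O(n/\varepsilon)$. Let $L\le2\,\mathrm{smt}(P)$ be the length of a minimum spanning tree, and set
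$$k=\lceil3/\sqrt\varepsilon\,\rceil,\qquad \delta=\lceil L/(nk)\rceil .$$
A *scale* is a power of two between $1$ and $2\Delta$. Below, $C$ is a sufficiently large absolute constant.

Call an integer point *$s$-near* if its $x$-coordinate is a multiple of $s$ and it is within $3s$ of a terminal. For each scale $s$, the following $s$-near points are *stations*:

- on the row of each terminal, the $Ck$ closest to that terminal on either side;
- if $s\ge\delta$, all those whose $y$-coordinate is a multiple of $\delta$.

We also take the stations obtained by exchanging the axes. The spanning tree can be covered by $O(L/s)$ squares of side $s$, so each scale has $O(L/\delta)=O(nk)$ stations of the second kind. There are thus $O(nk\log 2\Delta)$ stations in all.

For an integer $x$, let $\mathcal R(x)$ consist of the numbers that, for some scale $s$, are multiples of $s$ lying within $Cs$ of $x$. It has $O(\log2\Delta)$ members, among them $x$. A *job* at a station $(x,y)$ consists of at most two points, called *pins*, and at most three closed squares, each containing a terminal. The pins and the corners of the squares must lie in $\mathcal R(x)\times\mathcal R(y)$. A square may be a single point.

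For every job, the algorithm finds by exhaustive search a shortest Steiner tree joining the pins and one terminal from each square. It puts the $O(1)$ vertices of that tree in $S$. The bounds on size and time follow, and it remains to find a short tree on $P\cup S$.

Fix $T$ as in Lemma 1. Its nodes have integer coordinates. For a terminal $p$ of a component $K$, let $\beta_K(p)$ be the least $b$ such that $p$ can reach another terminal of $K$ along edges of $K$ of length at most $b$.

**Lemma 3** *For each component $K$ and each terminal $p$ of $K$, choose a terminal $p^K$ with $\|p-p^K\|<\beta_K(p)$. Replace each $K$ by any connected graph containing its points $p^K$. The union of these graphs connects all the terminals.*

**Proof.** We show by induction on the integer $b$ that terminals at distance $b$ are connected. By Lemma 2(a), the path between them in $T$ has no edge longer than $b$. Suppose it enters a component $K$ at $p$ and leaves at $p'$. Then $\beta_K(p),\beta_K(p')\le b$. By induction, $p$ is connected to $p^K$ and $p'$ to $p'^K$. The replacement for $K$ connects $p^K$ to $p'^K$. □

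Let $s$ be the largest scale not exceeding $\beta_K(p)/4$. Let $Q_K(p)$ be a square of side $s$ that contains $p$ and has corners at multiples of $s$. If there is no such scale, let $Q_K(p)=\{p\}$. Any terminal in $Q_K(p)$ may serve as $p^K$.

Components with two terminals need no candidates, so fix a component $K$ with $m\ge1$, and let $y$ be the row of its trunk. Write $\rho(v)$ for the distance from $v$ to the nearest terminal of $P$, and $s(v)$ for the least scale greater than $\rho(v)$. Call a trunk edge $e$ *long* if $|e|>0$ and some terminal is within $3|e|$ of it. The first edge is long.

**Lemma 4** *Of any two consecutive trunk edges, at least one is long.*

**Proof.** We may assume they are $v_{i-1}v_i$ and $v_iv_{i+1}$ with $i\ge2$. Let $e$ be the longer. By Lemma 2(c), a terminal lies within $2|e|$ of $v_{i-1}$ or $v_{i+1}$, hence within $3|e|$ of $e$. □

On each long edge $e$, place a pin whose $x$-coordinate is a multiple of the largest scale not exceeding $|e|$. The pins divide $v_1,\dots,v_{m+1}$ into *groups* of one or two nodes, and divide $K$ into corresponding pieces. We keep the segment from $r$ to the first pin as an edge.

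If a group has two nodes, their distance is at most a third of $\rho$ at either node. Say that a terminal $p$ of $K$ is *attached* to a node $v$ if $\|p-v\|\le2\beta_K(p)$. For every node $v$ of a group, we then have $s(v)=O(|e|)$ for the adjoining long edges $e$, and $s(v)=O(\beta_K(p))$ for each $p$ attached to a node of the group. This gives the following fact.

> (∗) If a station is within $O(s(v))$ of a node $v$ of a group, its jobs may use the $x$-coordinates of the group's pins, and the square $Q_K(p)$ of any terminal attached to a node of the group.

Next we choose new rows. If $m+1\le2k$, all the groups form one *block*, whose new row is $y'=y$ and whose *anchor* is $r$. Otherwise, split the groups into consecutive blocks of between $k$ and $2k$ nodes. Let $\rho_0$ be the least value of $\rho$ at the nodes of a block.

- If $\rho_0\ge\delta$, let $y'$ be a multiple of $\delta$ nearest to $y$.
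- If $\rho_0<\delta$, take as anchor a terminal at distance $\rho_0$ from a node of the block, and let $y'$ be its row.

In every case $|y'-y|<L/(nk)$, and $|y'-y|\le\rho(v)$ for all nodes $v$ of the block.

**Lemma 5** *Let $v$ be a node of a block, and let $x$ be its $x$-coordinate rounded to a multiple of $s=s(v)$. Then $(x,y')$ is a station.*

**Proof.** The point is $s$-near. If the block has no anchor, then $s\ge\delta$ and we are done.

Otherwise, consider an $s$-near point on row $y'$ between the anchor and $(x,y')$. It is within $3s$ of a terminal, which is within $4s$ of row $y$. The anchor is within $s$ of $r$ or of a node of the block. By Lemma 2(b), the point is therefore within $O(s)$ of one of these at most $2k+1$ nodes. Only $O(k)$ multiples of $s$ qualify. □

Move each block's part of the trunk, with its pins, to row $y'$. Each leg changes in length by $\pm|y'-y|$, since $|y'-y|\le\rho(v_i)\le\ell_i$. The signs alternate, so the legs and the reconnection of the block's two ends together cost $O(L/(nk))$. A pin shared by two blocks becomes two pins joined by an edge. At most $n/k$ blocks move in all of $T$, so the total cost is $O(L/k^2)=O(\varepsilon L)$.

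Each $p_i$ with $i\le m$ is attached to $v_i$. If there is no $q$, then $t$ is attached to $c$. If there is a $q$, put $h=\|c-u\|$, and call $K$ *tall* if both $ut$ and $uq$ are shorter than $h$. When $K$ is not tall, every path from $t$ or $q$ to another terminal of $K$ has an edge of length at least $h$, so both are attached to $c$.

Thus, if $K$ is not tall, Lemma 5 and (∗) give each piece a job consisting of its pins and the squares of its terminals. The job's tree is no longer than the piece, and we substitute it.

It remains to treat the right end of a tall component. Place a pin $c^*$ on $cu$, at a height $y^*$ that is a multiple of the largest scale not exceeding $h$. The argument of Lemma 5, applied to the column of $t$ with anchor $t$, gives stations on that column within $s(u)$ of $u$ and within $s(c)$ of $c$. Both $\rho(u)$ and $\rho(c)$ are below $2h$, so both stations may use $c^*$.

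The piece above $c^*$ is replaced by the job with pin $c^*$ and squares $Q_K(t),Q_K(q)$, at the station near $u$. Below $c^*$ there are three cases.

1. *The edge $v_mc$ is long.* Join its pin directly to $c^*$.

2. *It is not long, and $m=1$.* Here $r$ and $p_1$ are attached to $v_1$. Replace everything below $c^*$ by the job with pin $c^*$ and squares $Q_K(r),Q_K(p_1)$, at the station near $c$.

3. *It is not long, and $m\ge2$.* By Lemma 4, $v_{m-1}v_m$ is long and has a pin $(\xi,y)$. The segment $v_{m-1}c$ can slide upward by any distance up to $\min(\ell_{m-1},h)$ at no cost, since the leg of $p_m$ grows as $cu$ shrinks. If it could reach $p_{m-1}$, we would have an RSMT with more components. So $\ell_{m-1}>h$, and we slide it to row $y^*$ instead of row $y'$.

   The piece containing $(\xi,y^*)$, $p_m$ and $c^*$ is replaced by a job at the station near $c$, which (∗) allows. The preceding group now has $(\xi,y^*)$ as its right pin. That group lies in the same block as $c$, because $k\ge3$. Hence $|y^*-y'|\le h+\rho(c)\le3h$ and $y^*\in\mathcal R(y')$, so it also has a job.

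The other groups are treated as before. Every component has now been replaced by a connected graph on $P\cup S$, and the total length is $(1+O(\varepsilon))\,\mathrm{smt}(P)$. By Lemma 3 the union connects $P$. This proves Theorem 2.

## 4 A Point Set with a Hidden Row

We read truth assignments as binary integers. Both lower bounds rest on the following lemma.

**Lemma 6** *There is a constant $0<\eta<1/4$ with the following property. Let $R=2^J$ and $D=R^2$. Let $\varphi$ be a formula in $N$ variables and $f:\{0,1\}^N\to\{0,\dots,D-1\}$ a circuit, both of size at most $R$. In time polynomial in $D$ we can construct a set $P$ of $\Theta(D)$ terminals, containing the lower left and upper right corners of its bounding box, with $\mathrm{smt}(P)=O(D^2)$.*

*Suppose $w^*$ is the least satisfying assignment of $\varphi$, and $T$ is a Steiner tree for $P$ within the bounding box. Suppose either that $T$ is minimal, or that $w^*$ is the only satisfying assignment and $T$ has length at most $\mathrm{smt}(P)+\eta/4$. Then $T$ has $D$ distinct vertices in the interior of the box, none a terminal, whose $y$-coordinates are within $1/4$ of $f(w^*)+1/2$.*

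The set has three parts. On the left is a *source*, whose sloping edge pulls a trunk upward and offers a small saving on one row. On the right is a rotated source, which pulls the trunk downward. Between them is a zigzag of terminals that charges for any descent. We build the source first, using tiles of increasing size to keep the number of terminals linear in $D$.

**Tiles and signals.** Let $\Psi$ be a CNF formula whose variables include $w$, bits $b_1,\dots,b_J$ and $e_0,\dots,e_{R-1}$. It states that $\varphi(w)$ holds, that exactly one $e_a$ is true, and that
$$f(w)=aR+\sum_j b_j2^{j-1}.$$
With one variable per gate and a binary decoder for $a$, it has $O(R)$ variables and clauses.

The *depth* of a point $(x,y)$ is $y/2-x$. The source occupies the parallelogram
$$1\le\text{depth}\le AR,\qquad -H\le y\le D+H,$$
where $A=O(R)$, and $H=O(D)$ is a positive multiple of $R$. For $0\le j\le J$, *layer $j$* is the part with depth between $2^j$ and $2^{j+1}$. Horizontal lines at the multiples of $2^j$ cut it into tiles of *size* $2^j$. The remainder, the *array*, is cut into tiles of size $R$ along the lines where depth or $y$ is a multiple of $R$. There are $O(D)$ tiles, and throughout a tile of size $\lambda$,
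$$\lambda\le\min(\text{depth},R)\le2\lambda. \tag{1}$$

Give each variable of $\Psi$ a horizontal band of height $R$, with $e_a$ getting $aR\le y\le(a+1)R$. Give each clause a column of the array. Each side shared by two tiles carries a Boolean signal, subject to these conditions.

- An array tile passes its band's signal unchanged between its deep and shallow sides. Each clause column passes upward the disjunction of the clause's literals met so far, starting with false and required to end with true.
- In layer $j\ge1$, one signal, *bus $j$*, passes unchanged through all horizontal sides. A tile passes the signal $g$ on its deep side to both its shallow neighbors. In the bands of the $e_a$, however, it passes $g\wedge\neg\text{bus}$ to the lower neighbor and $g\wedge\text{bus}$ to the upper. In the band of $b_j$, it also requires $\text{bus}=g$.
- For $0\le i<D$, the tile of layer 0 with $i\le y\le i+1$ has an extra signal $z_i$ on its shallow side. It requires that $z_i$ imply the signal on its deep side.

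Any consistent choice of signals determines a satisfying assignment $w$ of $\varphi$, and has $z_i$ true only if $i=f(w)$. Every satisfying $w$ arises in this way with $z_{f(w)}$ true.

**Wiring.** Write each tile's condition in CNF, with its own copy of each signal. Equate copies in adjacent tiles by two clauses. Make the incidence graph planar within each tile by Lichtenstein's crossover [9], a planar formula that transmits two values across each other. Replace each variable having more than two occurrences by a cycle of implications. Each variable now occurs at most three times and at most twice with each sign, so occurrences of equal sign are consecutive around it. For each bit of $w$, *mark* one variable in the array that equals it.

Replace each variable $v$ by a *pair* of *junctions* $v,\bar v$, joined by a path called their *selector*. Draw each clause as a tree whose branches end at the junctions of its literals.

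Next draw a *supply tree*. It starts in the lowest tile of layer 0 and enters each other tile of that layer from below. It enters every remaining tile from its lowest shallow neighbor. It crosses only branches of clauses, and has a branch ending beside each selector. That branch forks and runs along the selector to touch both its junctions. One further branch ends at the lowest, leftmost corner of the parallelogram.

Wherever the supply tree crosses the branch of a clause $\ell\vee B$ leading to the literal $\ell$, insert a new pair with its selector, and replace the clause by $\ell\vee\bar v$ and $v\vee B$. Break the supply tree there, and fork both loose ends to touch both $v$ and $\bar v$. Break it in the same way at a dummy pair, belonging to no clause, on entering each tile. The result is a plane graph of maximum degree four.

The selectors, the clauses and the pieces of the supply tree are called *sites*. The first supply piece is the *root site*. The *feeder* of a pair is the supply piece that reaches it from the root's side. A *solution* is a choice of one junction from each pair such that every site other than the root site touches a chosen junction. Reading chosen junctions as true literals, we see that solutions give consistent choices of signals, and that every consistent choice extends to a solution.

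Up to translation and scaling there are only finitely many kinds of tile. Fix a drawing of each kind, with horizontal and vertical segments, dyadic coordinates, and matching positions on shared sides. There is then a constant power of two $\kappa$ such that, in each tile of size $\lambda$, the drawing is a union of edges of the square grid of pitch $\kappa\lambda$.

The junction $z_i$ touches only its selector and its feeder. Put $y_i=i+1/2$, and draw $z_i$ at the point $o_i=(y_i/2-1,\,y_i)$, with one edge going up and one going left. No other point of the drawing has depth 1.

**Terminals.** Let $\eta$ be a constant power of two, sufficiently small relative to $\kappa$. Give each site $\sigma$ a *pitch* $\pi(\sigma)$ as follows.

- For a supply piece, it is $\eta$ times the size of the tile where the piece begins.
- For any other site, it is $2\eta$ times the size of the largest tile the site meets.

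Then $\pi(\sigma)/\eta$ is within a factor 4 of the size of each tile that $\sigma$ meets. A feeder has the least pitch among the sites touching its pair, and strictly so at a marked pair.

Put a terminal at each point of $\sigma$ whose coordinates are multiples of $\pi(\sigma)$, except at distance less than $2\pi(\sigma)$ from a junction. Then perturb $N$ of these terminals. At the marked pair for the bit of weight $2^l$, move the feeder's terminal next to the true junction a distance $\eta2^{l-N-1}$ further from that junction. Set
$$\theta(w)=\eta w/2^{N+1}<\eta/2 .$$

Call the resulting set $P_0$. It has $O(1)$ terminals per tile. Let $G$ be the graph on terminals and junctions whose edges join consecutive vertices along the drawing. Before the perturbation, edges inside $\sigma$ have length $\pi(\sigma)$, and edges from $\sigma$ to a junction have length $2\pi(\sigma)$.

**Lemma 7** *There is a number $L_0=O(DR)$ with these properties. A solution with assignment $w$ gives a tree in $G$ of length $L_0+\theta(w)$ that contains $P_0$ and the chosen junctions. Conversely, a tree in $G$ containing $P_0$ either has length at least $L_0+\eta$, or its junctions form a solution with some assignment $w$ and its length is $L_0+\theta(w)$.*

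**Proof.** Ignore the perturbation at first. Root the tree at a terminal of the root site, and charge every other vertex for the edge to its parent. There are three lower bounds on the charges.

- Each terminal of $\sigma$ pays at least $\pi(\sigma)$.
- In each site $\sigma$ other than the root site, some terminal has a junction as parent and pays $2\pi(\sigma)$.
- The selector forces at least one junction of each pair into the tree, and that junction pays at least twice its feeder's pitch.

Let $L'$ be the total that these bounds require. All lengths are multiples of $\eta$, so either the length is at least $L'+\eta$ or every bound is tight. In the tight case the junctions form a solution, all edges inside sites are used, and each chosen marked junction is joined to its feeder.

Conversely, a solution gives a tight tree. Take all edges inside sites, and join each chosen junction to its feeder. Join each supply piece but the first to the chosen junction of the pair where it begins. Join each selector and clause to any chosen junction that it touches.

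Each perturbation lengthens one edge at a junction and shortens one edge inside a site by the same amount. So the lemma holds with $L_0$ equal to $L'$ minus the sum of the perturbations. □

We now pass from $G$ to the plane. Let $Y=D+2H$ and $M=10Y$, and define
$$\psi(y)=\min\Big\{\eta,\ \min_{w:\varphi(w)}\big(\theta(w)+\tfrac12|y-y_{f(w)}|\big)\Big\}.$$

**Lemma 8** *For a point $\omega=(X,y)$ with $X\ge M$,*
$$\mathrm{smt}(P_0\cup\{\omega\})\ \ge\ L_0+1+X-y/2+\psi(y).$$
*If $w$ satisfies $\varphi$ and $y=y_{f(w)}$, the left side is at most $L_0+1+X-y/2+\theta(w)$.*

**Proof.** For the upper bound, join $\omega$ to $o_{f(w)}$ in the tree of Lemma 7. For the lower bound, take an RSMT $T$ as in Lemma 1.

Write $\pi(p)$ for the pitch of the site of $p$. By following feeders, we can travel from $p$ to the root in hops between terminals, each of length at most $5\pi(p)$. An edge on the path in $T$ between $p,p'\in P_0$ separates the ends of one of the hops leading from $p$ or $p'$ to the root. By Lemma 2(a), it has length at most $5\max(\pi(p),\pi(p'))$.

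Call a set $Q\subseteq P_0$ *local* if any two of its points are joined in $T$ by at most eight edges. Depth is 1-Lipschitz, so (1) shows that a local set meeting a tile of size $\lambda$ has diameter $O(\eta\lambda)$. Near that tile, the drawing is a union of grid edges of length $\kappa\lambda/2$, and two such edges with no common endpoint are at least that far apart. So $Q$ lies on edges of the drawing that share an endpoint. Two things follow:

- $Q$ lies on the union of one horizontal and one vertical line;
- $G$ has a connected subgraph of length $\mathrm{hp}(Q)$ containing $Q$.

No component has $m\ge6$. For take the terminals of six consecutive legs, and discard $\omega$ if it is among them. The rest form a local set. At most one lies on the line perpendicular to the trunk, so the others all lie on the line parallel to it. But they still include a terminal on each side of the trunk, which is impossible.

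Hence any two terminals of a component are joined by at most eight edges, and its terminals other than $\omega$ form a local set. Also $\omega$ is a leaf. Otherwise it would lie on a path between two points of $P_0$, and would be within eight edges of length $O(\eta R)$ of $P_0$. In fact it is at least $9Y$ away.

Let $Q$ be the set of other terminals in the component of $\omega$. Let $B$ be the bounding box of $Q$, and let $z=(x_z,y_z)$ be the point of $B$ nearest to $\omega$. That component has length at least $\mathrm{hp}(Q)+\|\omega-z\|$. Replace every component by the subgraph of $G$ found above, and take a spanning tree $G'$ of their union. Then $G'$ contains $P_0$, and
$$|T|\ge|G'|+\|\omega-z\|,\qquad \|\omega-z\|\ge X-y/2+\text{depth}(z)+\tfrac12|y-y_z|.$$
If $\text{depth}(z)\ge1+\eta$, we are done, since $|G'|\ge L_0$.

Otherwise $Q$ lies at depth $1+O(\eta)$, hence on the two edges at some $o_i$. The terminals on these edges have depth at least $1+\eta$, so $Q$ must meet both edges, and $G'$ contains $o_i$. The box $B$ lies above and to the left of $o_i$, where $\text{depth}(z)\ge1+\frac12|y_z-y_i|$. Therefore
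$$\|\omega-z\|\ge X-y/2+1+\tfrac12|y-y_i| .$$
By Lemma 7, either $|G'|\ge L_0+\eta$, or $|G'|=L_0+\theta(w)$ for a satisfying $w$ with $f(w)=i$. □

**Proof of Lemma 6.** Build a second source, with the same $H$, from $\varphi$ and the circuit $D-1-f$. Let $L_0'$ be its constant in Lemma 7. Rotate it by $(x,y)\mapsto((D+3)M-x,\ D-y)$, which carries its row $y_{D-1-i}$ to $y_i$. For $1\le j\le D$, add a terminal $a_j$ at $x=(j+1)M$, at height $0$ if $j$ is odd and at height $D$ if $j$ is even.

These terminals and the two sources make up $P$. Its bounding box has height $Y$, and the two required corners are terminals. Joining the three parts by a trunk shows that $\mathrm{smt}(P)=O(D^2)$. More precisely, put $y^*=y_{f(w^*)}$ and
$$\Lambda=L_0+L_0'+2+(D+3)M-D/2+D^2/2 .$$
A straight trunk on row $y^*$ gives $\mathrm{smt}(P)\le\Lambda+2\theta(w^*)$.

Let $T$ be as in the lemma, with its edges drawn straight and measured in $L_1$. For $0\le j\le D$, the slab $(j+1)M<x<(j+2)M$ contains a vertical line that avoids the vertices and meets exactly one edge. Otherwise $T$ has length at least $2M$ in the slab. We could replace that part by the slab's two sides and one horizontal segment, saving at least $M-2Y>1$.

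Let $\tau_j$ be the height of the crossing in slab $j$. The lines cut $T$ into $D+2$ subtrees, and Lemma 8 bounds the first and the last. The subtree containing $a_j$ has length equal to the half-perimeter of $a_j$ and its two crossing points, plus an excess $\xi_j\ge0$. The bounding box of these three points has height at least
$$\tau_j+(\tau_{j-1}-\tau_j)^+\quad(j\text{ odd}),\qquad D-\tau_{j-1}+(\tau_{j-1}-\tau_j)^+\quad(j\text{ even}).$$
The two sources contribute a term $(\tau_D-\tau_0)/2$, and
$$\tfrac12(\tau_D-\tau_0)+\sum_j(\tau_{j-1}-\tau_j)^+=\tfrac12\sum_j|\tau_j-\tau_{j-1}| .$$
Adding everything up,
$$|T|\ \ge\ \Lambda+\psi(\tau_0)+\psi(\tau_D)+\tfrac12\sum_j|\tau_j-\tau_{j-1}|+\sum_j\xi_j. \tag{2}$$

We have $\psi\ge\theta(w^*)$ everywhere, with equality only at $y^*$. If $T$ is minimal, (2) therefore forces every $\tau_j=y^*$ and every $\xi_j=0$. In the other case, (2) gives $\psi(\tau_0)<\eta$, so uniqueness gives $\psi(\tau_0)=\theta(w^*)+\frac12|\tau_0-y^*|$. In both cases,
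$$\tfrac12|\tau_i-y^*|+\xi_j\le\eta/4\qquad\text{for all } i,j .$$

In the subtree of $a_j$, let $v$ be the point where the paths among $a_j$ and the two crossing points meet. The sum of the distances from $v$ to these three points is at least their half-perimeter plus the distance from $v$ to their coordinatewise median. So $v$ is within $\xi_j$ of that median, and hence within $\eta/2$ of $((j+1)M,\,y^*)$. It is not $a_j$, and it is not a crossing point, since those are leaves of the subtree. Thus it is a branch vertex of $T$, and these $D$ vertices are the ones required. □

## 5 How Many Candidates?

A short candidate set cannot cover every possible row of the trunk, so it reveals a value that $f(w^*)$ does not take. This is enough to find $w^*$.

**Lemma 9** *Suppose a polynomial-time procedure takes $\varphi$, $f$ and $D$ as in Lemma 6, with $D$ sufficiently large, and returns a value in $\{0,\dots,D-1\}$. If this value differs from $f(w^*)$ whenever $\varphi$ is satisfiable, then P = NP. If it does so whenever $\varphi$ is uniquely satisfiable, then NP = RP.*

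**Proof.** Given $\varphi$, take $R$ to be a sufficiently large power of two, polynomial in the size of $\varphi$. We maintain a list $\mathcal L$ of at most $2D^2$ strings of equal length, one of which is a prefix of $w^*$. Start with the empty string. In each of $N$ rounds, extend every string in both ways, and then shorten the list as follows while $|\mathcal L|>2D^2$.

Find a prime $p\ge D$ modulo which the members of $\mathcal L$ are distinct. Each difference has at most $N$ prime factors, so there is such a prime of magnitude polynomial in $N$ and $D$. Consider the hash functions [2]
$$x\mapsto((ax+b)\bmod p)\bmod D .$$
For random $a,b$ modulo $p$, their values on $\mathcal L$ are pairwise independent. Each value in $\{0,\dots,D-1\}$ is taken, on average, at least $|\mathcal L|/(2D)>D$ times. By Chebyshev's inequality it is missed with probability less than $1/D$. So some such function maps $\mathcal L$ onto all $D$ values, and we find it by trying every $a$ and $b$.

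Let $f$ apply this function to the current prefix of its input. It has a circuit of size polynomial in $N$ and $\log D$, which is at most $R$ by the choice of $R$. Call the procedure, and delete the strings that are mapped to the value it returns. At least one string is deleted, and the prefix of $w^*$ is not.

After polynomially many calls we have a list of full assignments, and we accept if one of them satisfies $\varphi$. This proves the first claim. For the second, first apply the randomized reduction of Valiant and Vazirani [13]. It keeps unsatisfiable formulas unsatisfiable, and makes satisfiable ones uniquely satisfiable with probability $\Omega(1/N)$. □

**Proof of Theorem 1.** Run the supposed algorithm on the set $P$ of Lemma 6. Since $n=O(D)$, a small enough $c_0$ ensures that it returns fewer than $D^2$ candidates. Some strip $|y-y_i|<1/2$, with $0\le i<D$, then contains fewer than $D$ of them. A minimal tree stays within the bounding box, so Lemma 6 gives $i\ne f(w^*)$. Lemma 9 applies. □

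**Proof of Theorem 3.** Place $g$ copies of $P$ along a diagonal, each sharing its upper right corner with the lower left corner of the next. Let $n$ be the total number of terminals. Choose the least $g$ for which $\varepsilon=n^{-\gamma}$ satisfies $\varepsilon\cdot\mathrm{smt}(P)\le\eta/8$ according to the $O(D^2)$ bound of Lemma 6. Then $n$ is polynomial in $D$, and $n^\gamma=O(D^2)$. Hence $n/\sqrt\varepsilon=O(gD^2)$, and a small enough $c_1$ ensures fewer than $gD^2/2$ candidates.

Project a Steiner tree for the whole set onto the bounding box of each copy, moving every vertex to its nearest point in that box. Each projection is a Steiner tree for that copy. The boxes have non-overlapping $x$-ranges and non-overlapping $y$-ranges, so the projected lengths sum to at most the original length. In particular, the optimum for the whole set is $g\,\mathrm{smt}(P)$.

A $(1+\varepsilon)$-approximate tree exceeds this optimum by at most $g\eta/8$. So at least half its projections exceed $\mathrm{smt}(P)$ by at most $\eta/4$. A vertex in the interior of a box was not moved by the projection.

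Let $Z_i$ be the union, over all copies, of that copy's strip $|y-y_i|<1/2$ within the interior of its box. If $\varphi$ is uniquely satisfiable, Lemma 6 puts at least $gD/2$ candidates in $Z_{f(w^*)}$. The sets $Z_i$ are disjoint, so one of them contains fewer. We return its index and apply Lemma 9.

Finally, the perturbation served only to choose among several satisfying assignments. Here we may omit it and take $\theta=0$. After multiplication by $1/\eta$, all coordinates are polynomially bounded integers. □

## 6 Future Work

We have shown that, in the worst case and unless P = NP, polynomial-time pruning cannot beat the size of the grid graph by more than a constant factor. We have also shown that $n/\sqrt\varepsilon$ candidates are enough for $(1+\varepsilon)$-approximation, up to polylogarithmic factors, and that this many are necessary for $\varepsilon=n^{-\gamma}$ unless NP = RP. The lower bounds say nothing about uniformly random terminals, the setting of [12].

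Several questions remain.

- The polylogarithmic factor in Theorem 2 comes mostly from trying every job at every station. Can it be removed?
- Our constant $c_0$ is very small. Can some fixed fraction of the $n^2$ grid points always be discarded when no two terminals share a row or column?
- Does Theorem 3 hold under the weaker assumption P ≠ NP? The weights that single out the least assignment are too small to survive approximation.
- In dimension $d$ the grid has up to $n^d$ vertices. Are $\Omega(n^d)$ candidates necessary?

## References

[1] Y. Bartal and L.-A. Gottlieb. Near-linear time approximation schemes for Steiner tree and forest in low-dimensional spaces. arXiv:1904.03611, 2019.

[2] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18:143–154, 1979.

[3] F. V. Fomin, D. Lokshtanov, S. Kolay, F. Panolan, and S. Saurabh. Subexponential algorithms for rectilinear Steiner tree and arborescence problems. *ACM Transactions on Algorithms*, 16(2), Article 21, 2020.

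[4] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32(4):826–834, 1977.

[5] M. Hanan. On Steiner's problem with rectilinear distance. *SIAM Journal on Applied Mathematics*, 14(2):255–265, 1966.

[6] F. K. Hwang. On Steiner minimal trees with rectilinear distance. *SIAM Journal on Applied Mathematics*, 30(1):104–114, 1976.

[7] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. arXiv:2011.03778, 2020.

[8] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36:490–509, 1988.

[9] D. Lichtenstein. Planar formulae and their uses. *SIAM Journal on Computing*, 11(2):329–343, 1982.

[10] S. B. Rao and W. D. Smith. Approximating geometrical graphs via "spanners" and "banyans". In *Proceedings of the 30th Annual ACM Symposium on Theory of Computing*, pages 540–550, 1998.

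[11] D. Sivakumar. On membership comparable sets. *Journal of Computer and System Sciences*, 59(2):270–280, 1999.

[12] C. D. Thomborson, L. L. Deneen, and G. M. Shute. Computing a rectilinear Steiner minimal tree in $n^{O(\sqrt n)}$ time. In Albrecht et al., editors, *Parallel Algorithms and Architectures*, Akademie-Verlag, Berlin, 1987.

[13] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[14] P. Winter. Reductions for the rectilinear Steiner tree problem. *Networks*, 26:187–198, 1995.

[15] Y. Y. Yang and O. Wing. Suboptimal algorithm for a wire routing problem. *IEEE Transactions on Circuit Theory*, 19:508–510, 1972.

[16] M. Zachariasen. Rectilinear full Steiner tree generation. *Networks*, 33:125–143, 1999.

[17] M. Zachariasen. The rectilinear Steiner tree problem: a tutorial. In *Steiner Trees in Industry*, pages 467–507, Kluwer, 2001.
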